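\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\indicator}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks

\begin{document}

\title{The Asymptotic Overhead of Stop-Feedback Codes on the Binary Erasure Channel to Within 0.013 Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $l^*(M,\epsilon)$ be the minimum average blocklength of a variable-length stop-feedback (VLSF) code with $M$ equiprobable messages and error probability $\epsilon$ over a binary erasure channel (BEC) with fixed erasure probability $p\in(0,1)$ and capacity $C=1-p$. For $M=2^k$ and $\epsilon=0$, earlier bounds leave the overhead $Cl^*-k$ anywhere between $0$ and $1.3328$ as $k\to\infty$, and the systematic linear scheme of Yang \emph{et al.} has overhead $1.6067$. We prove that $Cl^*(M,\epsilon)\ge(1-\epsilon)(\log_2M+1.32)-o(1)$ as $M\to\infty$. This converse covers all codes, linear or not, and closes $99\%$ of the gap. The limit inferior of the zero-error overhead is shown to be the same constant for every $p\in(0,1)$. Its exact value in $[1.32,1.3328]$ remains open. For large $M$, no undetected errors, and any decoding times within $O(\sqrt{\log_2 M})$ of $(\log_2 M)/C$, we show that random coding loses at most $1\%$ of the messages. Finally, we give a non-asymptotic achievability bound for every $M$, which is strictly better than the bound of Yang \emph{et al.} for all $k\ge3$ and $p\in(0,1)$.
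\end{abstract}

\section{Introduction}

A link that uses incremental redundancy keeps sending coded symbols until the receiver returns an acknowledgment. The transmitter learns when to stop, but not which symbols were lost. The information-theoretic model of such a link is the variable-length stop-feedback (VLSF) code of Polyanskiy \emph{et al.} \cite{PPV}. On the binary erasure channel (BEC) with capacity $C$, a code of average blocklength $l$ delivers $Cl$ unerased bits on average. For a zero-error code with $M$ messages, we call $Cl-\log_2M$ the \emph{overhead}.

With full feedback, the overhead is zero when $M=2^k$, since each bit can be repeated until it arrives \cite[Th.~7]{PPV}. Devassy \emph{et al.} \cite{Devassy} found the full-feedback optimum for every $M$ at zero error, and Yavas \cite{Yavas2026} recently extended it to every error probability.

With stop feedback, only upper bounds on the overhead have gone beyond the full-feedback results. Devassy \emph{et al.} \cite{Devassy} analyzed random linear fountain coding (RLFC), whose overhead tends to the Erd\H{o}s--Borwein constant $1.6067$. They also analyzed codebooks of independent fair bits, whose overhead is about $1.3327$ for large $M$. They asked whether the loss relative to full feedback is fundamental. Yang \emph{et al.} \cite{YYKW} improved the linear bound by using systematic transmission before RLFC (ST-RLFC), and showed that the loss vanishes when $k$ is fixed and the erasure probability tends to zero. They also optimized ST-RLFC for $m$ decoding times. Yang and Wesel \cite{YW} then listed two open problems: closing the gap between achievability and converse, and extending the systematic bound to arbitrary $M$.

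Little is known in the converse direction. To our knowledge, the best published lower bound on the overhead of VLSF codes for the BEC is the full-feedback value, which is $0$ for $M=2^k$ and is always below $0.087$. \"Ostman \cite{Ostman} gives a finite-blocklength converse for a different model, with noisy feedback and a deadline. The closest results come from DNA storage. Gross \emph{et al.} \cite{Gross} and Kong \emph{et al.} \cite{Kong} prove that, when the coordinates of a \emph{linear} code are sampled independently, the simplex code minimizes the expected number of samples needed to decode. These results do not cover nonlinear codes, which do better here, or codes whose symbols are sent in a designed order.

In this paper, we prove a converse for all VLSF codes. For each fixed erasure probability $p\in(0,1)$, the minimum average blocklength $l^*(M,\epsilon)$ at error probability $\epsilon$ satisfies
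\begin{align}
 Cl^*(M,\epsilon)&\ge(1-\epsilon)(\log_2M+1.32)-o(1),\label{eq: intro lower}\\
 Cl^*(M,\epsilon)&\le(1-\epsilon)(\log_2M+1.3328)\label{eq: intro upper}
\end{align}
as $M\to\infty$. Bound \eqref{eq: intro lower} is our main result, and \eqref{eq: intro upper} is an evaluation of \cite[Th.~7]{Devassy}. Thus, for long messages, the loss caused by stop feedback is fundamental however small the erasure probability $p>0$ is. We also characterize the limit inferior of the overhead as a constant $c^*$ that does not depend on $p$. We do not determine $c^*$ exactly, and we give no rate for the $o(1)$ term.

The proof follows the list of messages that agree with the received symbols. A code without overhead would have to halve this list with every unerased symbol. We show that a good code cannot do so once the list is small. The symbols that it assigns to a typical small list must obey a \emph{collision-entropy inequality}, and a dynamic programming argument turns this inequality into the constant $1.32$. The resulting bound holds separately at each decoding time near $(\log_2M)/C$, so it also applies to codes with $m$ such decoding times.

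On the achievability side, we combine the systematic phase of \cite{YYKW} with the balanced columns of \cite[Th.~8]{Devassy} and analyze the resulting ensemble exactly. The bound holds for every $M$. It is strictly better than the ST-RLFC bound for every $k\ge3$ and $p\in(0,1)$.

Section~\ref{sec: prelim} gives the definitions and earlier bounds. Section~\ref{sec: iid} bounds the overhead of codebooks with independent columns. Section~\ref{sec: converse} extends this bound to arbitrary VLSF codes and proves the main result, Theorem~\ref{th: main}. Section~\ref{sec: ach} presents the achievability bound, and Section~\ref{sec: conclusion} discusses what remains open.

\section{Preliminaries}\label{sec: prelim}

\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $[N]=\{1,\dots,N\}$, and $x^+=\max\{x,0\}$. The logarithm $\log$, the entropy $H(\cdot)$, and the binary entropy function $h_{\mathrm b}$ have base $2$. We set $0\log0=0$, $0^0=1$, and
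\begin{align}
 \alpha\triangleq\frac1{2\ln2}=0.721347\ldots
\end{align}

\subsection{VLSF Codes for the BEC}
The BEC$(p)$ erases each input bit independently with probability $p$ and delivers it intact otherwise. Throughout, $p\in(0,1)$ is fixed and $C=1-p$. The number $R_n$ of unerased symbols among the first $n$ has the distribution
\begin{align}
 b_n(r)\triangleq\binom nrC^rp^{n-r}.
\end{align}

\begin{definition}
An $(l,\N,M,\epsilon)$ VLSF code for a message $W$ uniform on $[M]$ consists of:
\begin{itemize}
\item[1)] a random variable $U$, independent of $W$ and of the erasures, that is known at both ends;
\item[2)] encoders that produce the inputs $X_n=f_n(U,W)\in\{0,1\}$;
\item[3)] a stopping time $\tau\in\N$ of the filtration generated by $U$ and the outputs $Y^n$, with $\E[\tau]\le l$;
\item[4)] an estimate $\hat W$, computed from $(U,Y^\tau)$, with $P_e\triangleq\Prob[\hat W\ne W]\le\epsilon$.
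\end{itemize}
The infimum of $l$ over such codes is $l^*(M,\epsilon)$. A code has decoding times $n_1<\dots<n_m$ if $\tau\in\{n_1,\dots,n_m\}$.
\end{definition}

For a fixed value of $U$, the codebook is a sequence of \emph{columns} $(f_n(U,w))_{w\in[M]}\in\{0,1\}^M$. The \emph{list} at time $n$ is the set of messages that agree with $W$ in every unerased column up to time $n$. Its size is denoted by $L_n$. Given $(U,Y^n)$, the message is uniform on the list.

We often use the following counting bounds. Let $W$ be uniform on $N$ messages, and let $r$ columns be chosen independently of $W$. They divide the messages into at most $2^r$ \emph{cells} of agreeing messages. If $L$ is the size of the cell of $W$, then $N\E[1/L]$ is the expected number of cells. Hence, by the inequalities of Markov and Jensen,
\begin{align}
 &\E[1/L]\le 2^r/N,\qquad \Prob[L\le x]\le x2^r/N,\label{eq: count}\\
 &\E[\log L]\ge\log N-r.\label{eq: count log}
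\end{align}

\subsection{Independent Columns}
Let $\pi$ be a distribution on $\{0,1\}^N$. Draw independent and identically distributed (i.i.d.) columns from $\pi$, and let $W$ be uniform on $[N]$. A message is \emph{isolated} if it is alone in its cell. Let $T$ be the number of columns needed to isolate $W$, and define
\begin{align}
 t(\pi)&\triangleq\E[T],\qquad \Delta(N)\triangleq\inf_\pi t(\pi),\\
 c^*&\triangleq\liminf_{N\to\infty}\big(\Delta(N)-\log N\big).\label{eq: cstar}
\end{align}
The shortest isolating prefixes of the codewords form a prefix code, so $t(\pi)\ge\log N$. Complementing a column does not change any cell. We may therefore assume that $\pi$ is \emph{symmetric}, that is, invariant under complementation. For $\B\subseteq[N]$, we write $\pi_\B$ for the marginal of $\pi$ on $\{0,1\}^\B$.

For each integer $h$, $\E[\min\{T,h\}]$ is a polynomial in $\pi$, and it increases to $t(\pi)$ as $h\to\infty$. Thus $t$ is lower semicontinuous. Moreover,
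\begin{align}
 \Delta_h(N)\triangleq\min_\pi\E[\min\{T,h\}]\ \uparrow\ \Delta(N),\label{eq: truncation}
\end{align}
because the sets $\{\pi:\E[\min\{T,h\}]\le\sup_{h'}\Delta_{h'}(N)\}$ are nonempty, compact, and nested, and so have a common point.

When $\pi$ is uniform, $t(\pi)$ equals
\begin{align}
 D(N)\triangleq\sum_{r\ge0}\big[1-(1-2^{-r})^{N-1}\big].
\end{align}
This is the average depth of a random binary trie. It is classical \cite[Sec.~6.3]{Knuth}, \cite{SR} that
\begin{align}
 D(N)=\log N+\frac{\gamma}{\ln2}+\frac12+P(\log N)+o(1),\label{eq: trie}
\end{align}
where $\gamma$ is Euler's constant, $\gamma/\ln2+1/2=1.332746\ldots$, and $P$ is a periodic function with $|P|<2\times10^{-6}$.

\begin{lemma}\label{lem: D}
Let $g(N)\triangleq ND(N)$ and $g(0)\triangleq0$. Then $g$ is convex on $\N$, and for every $N\ge1$,
\begin{align}
 D(2N)\ge D(N)+1,\qquad D(N)\le\log N+1.3328.\label{eq: D bounds}
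\end{align}
\end{lemma}

\begin{IEEEproof}
Let $Z_N$ be binomial with parameters $N$ and $1/2$. Conditioning on the first column gives
\begin{align}
 g(N)=N-\indicator_{\{N=1\}}+2\E[g(Z_N)].\label{eq: g recursion}
\end{align}
The second difference $g''(N)=g(N+2)-2g(N+1)+g(N)$ therefore satisfies
\begin{align*}
 g''(N)=2\cdot\indicator_{\{N=0\}}-\indicator_{\{N=1\}}+\tfrac12\E[g''(Z_N)].
\end{align*}
Hence $g''(0)=4$, $g''(1)=0$, and $g''(N)\ge0$ for $N\ge2$ by induction. Jensen's inequality in \eqref{eq: g recursion} gives $g(2N)\ge2N+2g(N)$, which is the first bound. It follows that $D(N)\le D(2^jN)-j$ for all $j$. Letting $j\to\infty$ and using \eqref{eq: trie} gives the second bound.
\end{IEEEproof}

\subsection{Previous Results on VLSF Codes for the BEC}

\begin{theorem}[Th.~7 and Lemma~10, \cite{Devassy}]\label{th: Devassy}
Drawing the columns i.i.d.\ from $\pi$ and stopping when $L_n=1$ gives zero error and average blocklength $t(\pi)/C$. In particular, $l^*(M,0)\le\Delta(M)/C\le D(M)/C$.
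\end{theorem}

\begin{theorem}[Th.~12, \cite{YYKW}; Th.~3, \cite{YW}]\label{th: STRLFC}
For $k\ge1$, ST-RLFC gives
\begin{align}
 l^*(2^k,0)\le k+\frac1C\sum_{i=0}^{k-1}\frac{2^k-1}{2^k-2^i}\,\Prob[R_k\le i].\label{eq: STRLFC}
\end{align}
\end{theorem}

The right-hand side of \eqref{eq: STRLFC} is $(k+\sum_{j\ge1}(2^j-1)^{-1}+o(1))/C$, and the series equals $1.6066\ldots$

\begin{theorem}[Cor.~6, \cite{Devassy}; Th.~3, \cite{Yavas2026}]\label{th: VLF}
For $M\ge2$, $k=\lfloor\log M\rfloor$, and $0\le\epsilon\le1-1/M$, the minimum average blocklength with full feedback is
\begin{align}
 \frac{M(1-\epsilon)-1}{M-1}\cdot\frac{k+2(1-2^k/M)}{C}.
\end{align}
This is a lower bound on $l^*(M,\epsilon)$.
\end{theorem}

\section{The Overhead of Codebooks With Independent Columns}\label{sec: iid}

This section proves that $c^*\ge1.32$. One cannot obtain this by comparing a code with the uniform ensemble at each number of columns separately. For example, let $N=2^k$, give half of the messages independent uniform codewords, and give the other half one common codeword. Then $k-1$ columns isolate $W$ with probability tending to $e^{-1}/2$, whereas the uniform ensemble attains only $e^{-2}$. An early gain has to be weighed against later losses. We do this by studying how each column splits the current cell.

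\subsection{A Collision-Entropy Inequality}

\begin{definition}
Let $\pi$ be symmetric and $\eta\ge0$. A nonempty set $\B$ of messages is \emph{$\eta$-deficient} if
\begin{align}
 \pi_\B(\bm0)<2^{-H(\pi_\B)-\eta}.\label{eq: deficient}
\end{align}
The distribution $\pi$ is \emph{$\eta$-admissible} if no set is $\eta$-deficient, and \emph{admissible} if it is $0$-admissible.
\end{definition}

A column fails to split $\B$ with probability $2\pi_\B(\bm0)$. Admissibility bounds this collision probability from below in terms of entropy. The next lemma shows that the small cells of any good ensemble are nearly admissible. Its proof uses the method of types \cite[Ch.~2]{CK}.

\begin{lemma}\label{lem: collision}
Let $N\to\infty$ along a sequence, and for each $N$ let $\pi$ be a symmetric distribution on $\{0,1\}^N$ with $t(\pi)\le\log N+2$. Fix integers $K,J\ge1$ and a real $\eta>0$. Let $\A$ be the cell of $W$ after $r=\lfloor\log N\rfloor-K$ columns. Then
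\begin{align}
 \Prob\big[|\A|\le J\text{ and $\A$ has an $\eta$-deficient subset}\big]\to0.
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $k=\lfloor\log N\rfloor$. Fix $0<\delta<\min\{1,\eta/(J+4)\}$, and let $n=\lceil(1+\delta)k\rceil$.

First, we set aside the messages that are hard to isolate. By \eqref{eq: count}, $\Prob[T\le i]\le2^i/N$, so
\begin{align*}
 \E[(T-k)^+]=\E[T]-k+\sum_{i<k}\Prob[T\le i]\le4.
\end{align*}
Hence $\Prob[T>n]\le4/(\delta k)$. Call a message $w$ \emph{slow} if $\Prob[T>n\mid W=w]>1/(4J)$. There are at most $16JN/(\delta k)=o(N)$ slow messages. The cells of size at most $J$ that contain a slow message therefore cover $o(N)$ messages.

Next, we count tuples of small entropy. For $1\le j\le J$ and $0<y\le J+1$, let $\mathcal T_{j,y}$ be the set of ordered $j$-tuples $\B$ of distinct messages, none of them slow, with $H(\pi_\B)\le y$. Let $\mathcal S$ be the set of binary $j\times n$ matrices whose empirical column distribution has entropy at most $y+\delta$. Counting types gives $|\mathcal S|\le(n+1)^{2^j}2^{n(y+\delta)}$.

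Fix $\B\in\mathcal T_{j,y}$, and restrict the first $n$ columns to $\B$. For large $N$, the resulting matrix lies in $\mathcal S$ with probability at least $3/4$. This holds uniformly in $\B$, by Chebyshev's inequality and the uniform continuity of entropy on an alphabet of size $2^j$. Also, with probability at least $3/4$, these $n$ columns isolate every member of $\B$. Both events occur with probability at least $1/2$. In any realization, distinct tuples of isolated messages have distinct matrices. Taking expectations, we obtain
\begin{align}
 |\mathcal T_{j,y}|\le2|\mathcal S|\le2(n+1)^{2^j}2^{n(y+\delta)}.\label{eq: tuple count}
\end{align}

Finally, suppose that $\B\in\mathcal T_{j,y}$ is $\eta$-deficient and that $H(\pi_\B)\ge y-\delta$. Its members share a cell after $r$ columns with probability
\begin{align*}
 (2\pi_\B(\bm0))^r\le2^{r(1-y+\delta-\eta)}.
\end{align*}
By \eqref{eq: tuple count}, the expected number of such tuples that share a cell is at most
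\begin{align*}
 2^{k(1-\eta+\delta(y+2+\delta))+O(\log k)}=o(N),
\end{align*}
since $\delta(y+2+\delta)\le(J+4)\delta<\eta$. The finitely many pairs $(j,y)$ in which $y$ is a multiple of $\delta$ account for all deficient sets of at most $J$ messages that have no slow member. Hence the expected number of messages in cells of size at most $J$ that contain such a set is $o(N)$. Since $W$ is uniform and independent of the columns, the lemma follows.
\end{IEEEproof}

\subsection{The Cost of Resolving an Admissible Cell}

\begin{lemma}\label{lem: Bellman}
If $N\ge2$ and $\pi$ is a symmetric admissible distribution on $\{0,1\}^N$, then
\begin{align}
 t(\pi)\ge\log N+1.32-\frac\alpha N.
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app: Bellman}.
\end{IEEEproof}

The uniform distribution is admissible, so the constant in Lemma~\ref{lem: Bellman} is within $0.013$ of the best possible.

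\begin{theorem}\label{th: cstar}
The constant in \eqref{eq: cstar} satisfies $1.32\le c^*\le1.3328$.
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Lemma~\ref{lem: D}. For the lower bound, take a sequence of symmetric distributions with $N\to\infty$ and $t(\pi)-\log N\to c^*$. Eventually $t(\pi)\le\log N+2$. Fix $K\ge1$, let $r$ and $\A$ be as in Lemma~\ref{lem: collision}, and put $L=|\A|$. Given $\A$, the message is uniform on $\A$ and the later columns are i.i.d. Therefore, by \eqref{eq: count},
\begin{align}
 t(\pi)&=\E[\min\{T,r\}]+\E[t(\pi_\A)]\notag\\
 &\ge r-2^{-K}+\E[t(\pi_\A)].\label{eq: split}
\end{align}
Since $t(\pi_\A)\ge\log L$, this gives $\E[\log L]\le K+4$. We can thus choose $J$, depending only on $K$, such that $\Prob[L>J]\le2^{-K}$. Also, $\Prob[L=1]\le\E[1/L]\le2^{-K}$.

There is an $\eta>0$ such that every symmetric $\eta$-admissible distribution $\pi'$ on $j$ messages, $2\le j\le J$, satisfies
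\begin{align}
 t(\pi')\ge\log j+1.32-\alpha/j-2^{-K}.\label{eq: robust}
\end{align}
Otherwise, for some $j$, counterexamples with $\eta\to0$ would have a limit point. This limit is admissible, and by the lower semicontinuity of $t$ it would violate Lemma~\ref{lem: Bellman}.

By Lemma~\ref{lem: collision}, inequality \eqref{eq: robust} applies to $\pi_\A$ except with probability $2\cdot2^{-K}+o(1)$. On the exceptional event we use $t(\pi_\A)\ge\log L$. Substituting in \eqref{eq: split} and using \eqref{eq: count log}, we obtain
\begin{align*}
 t(\pi)&\ge r+\E[\log L]+1.32-6\cdot2^{-K}-o(1)\\
 &\ge\log N+1.32-6\cdot2^{-K}-o(1).
\end{align*}
Let $N\to\infty$ and then $K\to\infty$.
\end{IEEEproof}

\section{A Converse for All VLSF Codes}\label{sec: converse}

The columns of a general code are neither independent nor identically distributed. However, at a fixed time $n$ and given $R_n$, the unerased positions form a uniformly random subset of $[n]$. This lets us apply Theorem~\ref{th: cstar} at each decoding time. In this section, $k\triangleq\lfloor\log M\rfloor$.

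\subsection{A Single Decoding Time}

Take a deterministic codebook with $M$ messages and $n$ columns, and read its columns in a uniformly random order. Let $T^\circ$ be the number of columns needed to isolate $W$, with $T^\circ=\infty$ if all $n$ columns do not suffice.

\begin{lemma}\label{lem: finite}
For every $c<c^*$ there are integers $h\ge3$ and $n_0$ such that, if $M\ge n_0$ and $n\ge\log M+n_0$, every such codebook satisfies
\begin{align}
 \E[\min\{T^\circ,k+h\}]\ge\log M+c.
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $\eta\in(0,1)$ with $6\eta\le c^*-c$. Choose $N_0$ such that $\Delta(N)\ge\log N+c^*-\eta$ for all $N\ge N_0$. Choose $K$ with $N_02^{-K}\le\eta$, and let $J=2^{K+3}$. By \eqref{eq: truncation}, there is an $h\ge3$ with $\Delta_h(N)\ge\Delta(N)-\eta$ for all $N\le J$. Take $n_0\ge\max\{2^K,h^3/\eta\}$.

Let $\A$ be the cell of $W$ after $r=k-K$ columns, and put $L=|\A|$ and $L'=\min\{L,J\}$. Let $\A'$ be a uniformly random subset of $\A$ of size $L'$ that contains $W$. Given the first $r$ column indices and $\A'$, the message is uniform on $\A'$. Isolating it within $\A'$ takes no longer than isolating it within $\A$.

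The next $h$ column indices are sampled without replacement from the remaining $n-r$. Their law is within total variation distance $h^2/(n-r)\le\eta/h$ of i.i.d.\ sampling. Therefore,
\begin{align}
 \E[\min\{(T^\circ-r)^+,h\}]&\ge\E[\Delta_h(L')]-\eta\notag\\
 &\ge\E[\log L']+c^*-5\eta.\label{eq: after r}
\end{align}
The second step uses $\Delta(N)\ge\log N$ for $N<N_0$, the bound $\Prob[L'<N_0]\le\eta$ from \eqref{eq: count}, and $c^*\le2$.

Let $\lambda=M2^{-r}<2^{K+1}$. We have
\begin{align*}
 \log(L'/\lambda)\ge(1-\lambda/L)\log e.
\end{align*}
For $L\le J$ this is the inequality $\ln x\ge1-1/x$, and for $L>J$ the left-hand side exceeds $2$. Since $\E[\lambda/L]\le1$, it follows that $\E[\log L']\ge\log M-r$. Finally, $\E[\min\{T^\circ,r\}]\ge r-\eta$ by \eqref{eq: count}. Adding this to \eqref{eq: after r} proves the lemma, because $r+h\le k+h$.
\end{IEEEproof}

For $x\ge0$ and $\omega>0$, define
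\begin{align}
 \Psi_n(x)&\triangleq\sum_{r\ge0}b_n(r)\min\{1,(x-r)^+\},\\
 \W_\omega&\triangleq\big\{n\in\N:|Cn-\log M|\le\omega\sqrt{\log M}\big\}.
\end{align}
For an integer $x$, $\Psi_n(x)=\Prob[R_n<x]$, and $\Psi_n$ is linear between consecutive integers.

By the de Moivre--Laplace local limit theorem, for fixed $\omega$ and large $M$, the ratio $b_n(r)/b_n(k)$ is bounded uniformly in $r\ge0$ and $n\in\W_\omega$. For each fixed value of $r-k$, it tends to $1$ uniformly in $n\in\W_\omega$. By dominated convergence, as $M\to\infty$,
\begin{align}
 \max_{n\in\W_\omega}\sum_{r\ge0}2^{-|r-k|}\left|\frac{b_n(r)}{b_n(k)}-1\right|\to0.\label{eq: flat}
\end{align}

\begin{theorem}\label{th: fixed}
Fix $p\in(0,1)$, $\omega>0$, and $0\le c<c^*$. For all sufficiently large $M$ and all $n\in\W_\omega$, every code with $M$ messages satisfies
\begin{align}
 \Prob[L_n>1]\ge\Psi_n(\log M+c).
\end{align}
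\end{theorem}

\begin{IEEEproof}
We may fix the value of $U$. Apply Lemma~\ref{lem: finite} to the first $n$ columns, with $(c+c^*)/2$ in place of $c$. This is allowed for large $M$, because $C<1$ implies that $n-\log M\to\infty$. Put $x=\log M+c$, so that $k\le x<k+3$. For $0\le r<k+h$, let
\begin{align*}
 d_r=\Prob[T^\circ>r]-\min\{1,(x-r)^+\}.
\end{align*}
Then
\begin{align*}
 \sum_{r<k+h}d_r=\E[\min\{T^\circ,k+h\}]-x\ge\frac{c^*-c}2.
\end{align*}
We have $|d_r|\le2^{r-k}$ for $r<k$ by \eqref{eq: count}, and $|d_r|\le1$ otherwise. Thus $|d_r|\le2^h2^{-|r-k|}$. Since $\Prob[L_n>1\mid R_n=r]=\Prob[T^\circ>r]$, relation \eqref{eq: flat} gives
\begin{align*}
 \Prob[L_n>1]-\Psi_n(x)&\ge\sum_{r<k+h}b_n(r)d_r\\
 &\ge b_n(k)\Big(\frac{c^*-c}2-o(1)\Big).
\end{align*}
The $o(1)$ term is uniform over codebooks and over $n\in\W_\omega$.
\end{IEEEproof}

\subsection{Finitely Many Decoding Times}

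The rank decoder of \cite{YYKW} stops before $n_m$ only when the message is certain. More generally, call a code with decoding times $n_1<\dots<n_m$ \emph{unambiguous} if, almost surely, it either outputs the correct message or declares a failure at time $n_m$.

\begin{corollary}\label{cor: sparse}
Fix $p\in(0,1)$ and $\omega>0$, and let $M$ be sufficiently large. Consider any unambiguous code with $M$ messages and any number of decoding times, all in $\W_\omega$. The uniform random code with $\lceil0.99M\rceil$ messages and the same decoding times has no larger average blocklength and no larger failure probability.
\end{corollary}

\begin{IEEEproof}
An unambiguous code can output a message at time $n_i$ only if $L_{n_i}=1$. Its failure probability is thus at least $\Prob[L_{n_m}>1]$, and
\begin{align*}
 \E[\tau]\ge n_1+\sum_{i=1}^{m-1}(n_{i+1}-n_i)\Prob[L_{n_i}>1].
\end{align*}
Stopping at the first decoding time with a list of size one attains both bounds. By Theorems~\ref{th: cstar} and~\ref{th: fixed}, it suffices to show that the random code has $\Prob[L_n>1]\le\Psi_n(x)$ for all $n\in\W_\omega$, where $x=\log M+1.319$.

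For the random code, $\Prob[L_n>1]=\sum_rb_n(r)\Prob[T>r]$. Since $\log0.99<-0.0144$, Lemma~\ref{lem: D} gives $\E[T]\le\log M+1.3185$ for large $M$. Hence the numbers $d_r=\min\{1,(x-r)^+\}-\Prob[T>r]$ have sum at least $0.0005$. They satisfy $|d_r|\le8\cdot2^{-|r-k|}$, by \eqref{eq: count} and the union bound $\Prob[T>r]\le M2^{-r}$. By \eqref{eq: flat}, $\sum_rb_n(r)d_r>0$ for large $M$.
\end{IEEEproof}

\subsection{Arbitrary Decoding Times and Error Probability}

We now allow any stopping rule and any decoder.

\begin{theorem}\label{th: main}
Fix $p\in(0,1)$. There is a sequence $\eta_M\to0$ such that, for all $M\ge2$ and $\epsilon\in[0,1)$,
\begin{align}
 Cl^*(M,\epsilon)&\ge(1-\epsilon)(\log M+c^*)-\eta_M,\label{eq: main lower}\\
 Cl^*(M,\epsilon)&\le(1-\epsilon)\Delta(M)\le(1-\epsilon)(\log M+1.3328),\label{eq: main upper}
\end{align}
where $c^*\in[1.32,1.3328]$ is defined in \eqref{eq: cstar} and does not depend on $p$. In particular,
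\begin{align}
 \liminf_{M\to\infty}\Big(\frac{Cl^*(M,\epsilon)}{1-\epsilon}-\log M\Big)=c^*.\label{eq: liminf}
\end{align}
\end{theorem}

We first prove a version of \eqref{eq: main lower} with a larger penalty for errors.

\begin{lemma}\label{lem: crude}
As $M\to\infty$, uniformly over VLSF codes with $M$ messages,
\begin{align}
 C\E[\tau]+5P_e\log M\ge\log M+c^*-o(1).
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $\omega>0$ and $0\le c<c^*$. Put $x=\log M+c$ and $\nu=\lceil(2\log M)/C\rceil$. The function $n\mapsto Cb_n(r)$ is the distribution of the number of channel uses that precede the $(r+1)$th unerased symbol. It has total mass $1$, mean $(r+1)/C-1$, and variance $(r+1)p/C^2$. Consequently, $C\sum_{n\ge0}\Psi_n(x)=x$. The terms with $n\ge\nu$ contribute $o(1)$ to this sum, by $\Psi_n(x)\le\Prob[R_n<x]$ and Hoeffding's inequality.

For $n\in\W_\omega$ we use Theorem~\ref{th: fixed}. For all other $n$, \eqref{eq: count} gives
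\begin{align*}
 \Prob[L_n>1]\ge\Psi_n(x)-\sum_{r<k+3}b_n(r)2^{r-k}.
\end{align*}
The quantity $C\sum_{n\notin\W_\omega}b_n(r)$ is at most $1$. For each fixed value of $r-k$, it is at most $\omega^{-2}+o(1)$ by Chebyshev's inequality. Dominated convergence now yields
\begin{align}
 C\sum_{n<\nu}\Prob[L_n>1]\ge\log M+c-8\omega^{-2}-o(1).\label{eq: sum}
\end{align}

A decoder that stops with $L_\tau>1$ errs with conditional probability at least $1/2$. Since $L_n$ is nonincreasing,
\begin{align*}
 \Prob[\tau>n]\ge\Prob[L_n>1]-\Prob[L_\tau>1]\ge\Prob[L_n>1]-2P_e.
\end{align*}
Sum this over $n<\nu$, and use \eqref{eq: sum} and the bound $2C\nu\le5\log M$ for $M\ge4$. The lemma follows because $\omega$ and $c<c^*$ are arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th: main}]
Bound \eqref{eq: main upper} follows from Theorem~\ref{th: Devassy} and Lemma~\ref{lem: D}, by stopping at time zero with probability $\epsilon$ as in \cite[Sec.~III-D]{PPV}. Identity \eqref{eq: liminf} follows from \eqref{eq: main lower} and \eqref{eq: main upper}.

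Let $\mu=\log M+c^*$. To prove \eqref{eq: main lower}, it suffices to show that
\begin{align}
 C\E[\tau]+\mu P_e\ge\mu-o(1)\label{eq: Lagrange}
\end{align}
uniformly over deterministic codes, and then to average over $U$. We may assume that $C\E[\tau]\le\mu$. As in the converse of Berlin \emph{et al.} \cite{Berlin}, we divide the transmission at an intermediate stopping time. Let $\F_n=\sigma(Y^n)$ and
\begin{align*}
 \rho=\min\big\{\tau,\ \inf\{n:L_n\le M^{1/5}\}\big\}.
\end{align*}
Applying \eqref{eq: count log} to a single column gives $\E[\log L_{n+1}\mid\F_n]\ge\log L_n-C$. By optional stopping,
\begin{align}
 C\E[\rho]\ge\log M-\E[\log L_\rho].\label{eq: phase one}
\end{align}
On $\{\rho>n\}$ we have $L_n>M^{1/5}$. On this event, \eqref{eq: count} gives $\Prob[L_{n+1}<M^{1/10}\mid\F_n]\le2M^{-1/10}$. Summing over $n$, we obtain
\begin{align}
 \Prob[L_\rho<M^{1/10}]\le2M^{-1/10}\mu/C=o(1/\mu).\label{eq: jump}
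\end{align}

Define the remaining cost
\begin{align*}
 \Gamma=C\E[\tau-\rho\mid\F_\rho]+\mu\Prob[\hat W\ne W\mid\F_\rho]\ge0.
\end{align*}
We claim that $\Gamma\ge\log L_\rho+c^*-o(1)$, uniformly on $\{L_\rho\ge M^{1/10}\}$. If $L_\rho>M^{1/5}$, then $\tau=\rho$ and $\Gamma\ge\mu(1-M^{-1/5})=\mu-o(1)$, which suffices. If $M^{1/10}\le L_\rho\le M^{1/5}$, then, given $\F_\rho$, the rest of the transmission is a VLSF code with $L_\rho$ equiprobable messages. In this case $\mu\ge5\log L_\rho$, so the claim follows from Lemma~\ref{lem: crude}.

The claim and \eqref{eq: jump} give $\E[\Gamma]\ge\E[\log L_\rho]+c^*-o(1)$. Adding \eqref{eq: phase one} proves \eqref{eq: Lagrange}.
\end{IEEEproof}

\begin{remark}
Let $M^*(l,\epsilon)$ be the largest message size of a VLSF code with average blocklength $l$ and error probability $\epsilon$. For fixed $p\in(0,1)$, fixed $\epsilon\in[0,1)$, and all large $l$, Theorem~\ref{th: main} gives
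\begin{align}
 0.396\le M^*(l,\epsilon)\,2^{-Cl/(1-\epsilon)}\le0.401.
\end{align}
By Theorem~\ref{th: VLF}, the same ratio with full feedback eventually exceeds $0.94$.
\end{remark}

\begin{remark}
The assumption $p>0$ is necessary, since uncoded transmission of $k$ bits has no overhead when $p=0$. By Theorem~\ref{th: STRLFC}, the overhead also tends to zero as $p\to0$ with $k$ fixed. Theorem~\ref{th: main} shows that the limits $p\to0$ and $k\to\infty$ cannot be interchanged.
\end{remark}

\section{Systematic Transmission Followed by Balanced Columns}\label{sec: ach}

Let $M\ge2$, let $s\in\N$ be such that $2^s$ divides $M$, and identify the message set with $\{0,1\}^s\times[M2^{-s}]$. The encoder first sends the $s$ leading bits uncoded. Put $\bar M=2\lceil M/2\rceil$. Each later column consists of the first $M$ entries of an independent vector drawn uniformly from the vectors of weight $\bar M/2$ in $\{0,1\}^{\bar M}$. The decoder stops at the first $n\ge s$ with $L_n=1$. For $s=0$, this is equivalent to the ensemble that is analyzed by a union bound in \cite[Th.~8]{Devassy}.

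A balanced column is constant on $j+1$ given messages with probability
\begin{align}
 a_j\triangleq\prod_{i=1}^j\frac{\bar M/2-i}{\bar M-i}.
\end{align}
For $1\le N\le M$, define
\begin{align}
 D_M(N)\triangleq\sum_{j=1}^{N-1}\binom{N-1}j\frac{(-1)^{j+1}}{1-a_j}.\label{eq: DM}
\end{align}

\begin{theorem}\label{th: ach}
For $M\ge2$, $p\in(0,1)$, and any $s$ such that $2^s$ divides $M$, there is an $(l,\N,M,0)$ VLSF code for the BEC$(p)$ with
\begin{align}
 l\le s+\frac1C\sum_{i=0}^sb_s(i)D_M(M2^{-i}).\label{eq: ach}
\end{align}
\end{theorem}

\begin{IEEEproof}
If $i$ systematic bits arrive, the list at time $s$ has size $N=M2^{-i}$. By inclusion--exclusion, $r$ further unerased columns fail to isolate $W$ with probability $\sum_{j=1}^{N-1}\binom{N-1}j(-1)^{j+1}a_j^r$. Summing over $r\ge0$ shows that $D_M(N)$ unerased columns are needed on average. Each of them takes $1/C$ channel uses on average, independently of the columns. Thus the right-hand side of \eqref{eq: ach} is the ensemble average of $\E[\tau]$, and some codebook does at least as well.
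\end{IEEEproof}

\begin{corollary}\label{cor: compare}
For every $p\in(0,1)$, the right-hand side of \eqref{eq: ach} is strictly smaller than $D(M)/C$. For $M=2^k$ and $s=k$, it equals the ST-RLFC bound \eqref{eq: STRLFC} if $k\le2$, and is strictly smaller if $k\ge3$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app: compare}.
\end{IEEEproof}

For $M=8$, the values of $i+D_8(2^{3-i})$ for $i=0,1,2,3$ are $257/68$, $257/68$, $15/4$, and $3$. Hence $Cl\le257/68$, and the backoff from capacity is below $20.7\%$ for every $p\in(0,1)$. The backoff in the linear bound of \cite{Devassy} is $23.4\%$, and the ST-RLFC bound approaches that value as $p\to1$.

\section{Conclusion}\label{sec: conclusion}

For long messages and any fixed erasure probability in $(0,1)$, a zero-error VLSF code needs on average at least $1.32-o(1)$ unerased bits beyond $\log M$, and $1.3328$ bits suffice. An error probability $\epsilon$ scales the optimal average blocklength by $1-\epsilon$, to the same accuracy. Unstructured random coding is therefore asymptotically within $0.013$ bit of the optimum, whereas ST-RLFC is more than $0.27$ bit away from it.

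The exact value of $c^*$ remains open. In particular, we do not know whether $Cl^*(M,0)=D(M)+o(1)$. Our proof of Lemma~\ref{lem: Bellman} allows the column distribution to be chosen afresh for each list size, although in an actual ensemble these distributions are marginals of one law. A stronger bound may come from using this consistency. It would also be useful to have a version of the converse that is effective at short blocklengths.

\appendices

\section{Proof of Lemma~\ref{lem: Bellman}}\label{app: Bellman}

A column drawn from $\pi$ divides the $N$ messages into two classes. For $0\le j\le N/2$, let $q_j$ be the probability that the smaller class has size $j$, and put $w_j=(N-2j)^2$. Admissibility gives three linear constraints on $(q_j)$.

First, every pair $\B$ has $H(\pi_\B)\le2$, so its two messages agree with probability $2\pi_\B(\bm0)\ge1/2$. Write the entries of the column as $\pm1$. They are then pairwise nonnegatively correlated, and the square of their sum has mean at least $N$. That is,
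\begin{align}
 \sum_jq_j(w_j-N)\ge0.\label{eq: pair}
\end{align}
Second, $H(\pi)\le N$ and $q_0=2\pi(\bm0)$ give
\begin{align}
 2^{N-1}q_0\ge1.\label{eq: whole}
\end{align}
Third, let $N\ge5$. Give weight $1/3$ to the $N(N-1)$ columns whose smaller class has size $2$, and weight $1$ to all other columns. The total weight is $2\zeta_N$, where $\zeta_N=2^{N-1}-N(N-1)/3$. Gibbs' inequality gives $H(\pi)\le\log(2\zeta_N)+q_2\log3$. Hence $\zeta_Nq_0\ge3^{-q_2}\ge1-q_2\ln3$, and so
\begin{align}
 \zeta_Nq_0+1.1\,q_2\ge1.\label{eq: Gibbs}
\end{align}
Here $\zeta_6=22$, $\zeta_7=50$, and $\zeta_8<110$.

Define
\begin{align}
 \psi(N)\triangleq N\log N+1.32N-\alpha.
\end{align}
Let $\varphi(0)=\varphi(1)=0$, let $\varphi(N)$ be as in Table~\ref{tab: cert} for $2\le N\le9$, and let $\varphi(N)=\psi(N)$ for $N\ge10$. The table shows that $\varphi(N)\ge\psi(N)$ for $2\le N\le9$, so this inequality holds for all $N\ne1$. Put $F_j=\varphi(j)+\varphi(N-j)$. We claim that, for every $N\ge2$,
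\begin{align}
 \sum_jq_jF_j\ge\varphi(N)-N.\label{eq: subsolution}
\end{align}

\begin{table*}[t]
\caption{Verification of \eqref{eq: subsolution} for $2\le N\le9$. The values of $\psi(N)$ are rounded up. All other entries are exact.}
\label{tab: cert}
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|cc|ccc|c|l|l}
\hline
$N$&$\psi(N)$&$\varphi(N)$&$\beta_0$&$\beta_1$&$\beta_2$&$(z_0,z_2)$&$F_0,F_1,\dots$&$G_0,G_1,\dots$\\
\hline
2&3.919&4&0&0&2&$(2,0)$&4, 0&4, 0\\
3&7.994&8&4&0&1&$(4,0)$&8, 4&8, 4\\
4&12.559&12.57&8&0&0.57&$(8,0)$&12.57, 8, 8&12.56, 8, 8\\
5&17.489&17.52&12.284&0.071&0.236&$(16,0)$&17.52, 12.57, 12&17.48, 12.568, 12\\
6&22.709&22.72&16.57&0.095&0.15&$(22,1.1)$&22.72, 17.52, 16.57, 16&22.72, 17.52, 16.545, 16\\
7&28.1702&28.171&21.107&0.0895&0.064&$(50,1.1)$&28.171, 22.72, 21.52, 20.57&28.066, 22.718, 21.3564, 20.57\\
8&33.839&33.84&25.812&0.084&0.028&$(110,1.1)$&33.84, 28.171, 26.72, 25.52, 25.14&33.596, 28.164, 26.5148, 25.476, 25.14\\
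9&39.688&39.69&30.69&0.075&0&$(256,0)$&39.69, 33.84, 32.171, 30.72, 30.09&36.09, 33.69, 31.89, 30.69, 30.09\\
\hline
\end{tabular}
\end{table*}

For $2\le N\le9$, take the nonnegative constants in Table~\ref{tab: cert}, set $z_j=0$ for $j\notin\{0,2\}$, and define
\begin{align}
 G_j=\beta_0+\beta_1(w_j-N)+\beta_2z_j.
\end{align}
By \eqref{eq: whole} or \eqref{eq: Gibbs}, $\sum_jq_jz_j\ge1$. Together with \eqref{eq: pair}, this gives $\sum_jq_jG_j\ge\beta_0+\beta_2$. In each row of the table, $F_j\ge G_j$ for all $j$ and $\beta_0+\beta_2=\varphi(N)-N$. This proves \eqref{eq: subsolution} for $N\le9$.

For $N\ge10$, by \eqref{eq: pair} it suffices to show that
\begin{align}
 F_j\ge\psi(N)-N+\frac\alpha N(w_j-N),\qquad0\le j\le N/2.\label{eq: minorant}
\end{align}
If $j\ne1$, then
\begin{align*}
 F_j\ge\psi(j)+\psi(N-j)=\psi(N)-\alpha-Nh_{\mathrm b}(j/N),
\end{align*}
and \eqref{eq: minorant} follows from Pinsker's inequality $h_{\mathrm b}(x)\le1-\alpha(1-2x)^2$. If $j=1$, then $F_1=\psi(N-1)\ge\psi(N)-\psi'(N)$ by convexity. It is therefore enough that
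\begin{align*}
 \log N+\log e+1.32\le N-\alpha(N-5+4/N).
\end{align*}
At $N=10$, the left-hand side is below $6.09$ and the right-hand side is above $6.10$. For real $N\ge10$, the derivative of the left-hand side is below $0.15$, and that of the right-hand side is above $1-\alpha>0.27$. This proves \eqref{eq: minorant}, and hence \eqref{eq: subsolution}.

We now show by induction that $Nt(\pi)\ge\varphi(N)$. This is trivial for $N=1$. Let $N\ge2$. We may assume that $t(\pi)<\infty$, so that $q_0<1$. Marginals of a symmetric admissible distribution are symmetric and admissible. Conditioning on the first column, and then using the induction hypothesis and \eqref{eq: subsolution}, we obtain
\begin{align*}
 Nt(\pi)&\ge N+q_0Nt(\pi)+\sum_{j\ge1}q_jF_j\\
 &\ge q_0Nt(\pi)+(1-q_0)\varphi(N).
\end{align*}
Therefore $Nt(\pi)\ge\varphi(N)\ge\psi(N)$, which proves Lemma~\ref{lem: Bellman}.

\section{Proof of Corollary~\ref{cor: compare}}\label{app: compare}

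We first show that
\begin{align}
 D_M(N)<D(N),\qquad2\le N\le M.\label{eq: balanced better}
\end{align}
Let $g_M(N)=ND_M(N)$ and $g_M(0)=0$. Let $Z$ be the number of ones that a balanced column assigns to $N\ge2$ given messages. It is hypergeometric and symmetric about $N/2$, and $g_M(N)=N+2\E[g_M(Z)]$.

Hoeffding \cite[Th.~4]{Hoeffding} proved that the mean of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement. Apply this to the piecewise linear extension of $g$, which is convex by Lemma~\ref{lem: D}. With \eqref{eq: g recursion}, it gives $g(N)\ge N+2\E[g(Z)]$. Subtracting the two relations, we obtain
\begin{align*}
 &(1-a_{N-1})\big(g(N)-g_M(N)\big)\\
 &\qquad\ge2\E\big[(g(Z)-g_M(Z))\indicator_{\{2\le Z<N\}}\big].
\end{align*}
Now $g_M(2)=4(1-1/\bar M)<g(2)$, and $\Prob[2\le Z<N]>0$ for $N\ge3$. Thus \eqref{eq: balanced better} follows by induction.

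By \eqref{eq: balanced better} and \eqref{eq: D bounds}, $D_M(M2^{-i})\le D(M)-i$, with strict inequality for $i=0$. Since $\sum_iib_s(i)=sC$ and $b_s(0)>0$, the right-hand side of \eqref{eq: ach} is strictly smaller than $D(M)/C$.

Now let $M=2^k$ and $s=k$. Define $\Lambda(u)=\sum_{j=1}^u(1-2^{-j})^{-1}$. Conditioning on the number $u$ of erased systematic bits, the right-hand side of \eqref{eq: STRLFC} becomes
\begin{align*}
 k+\frac1C\sum_{u=0}^kb_k(k-u)(1-2^{-k})\Lambda(u).
\end{align*}
It therefore suffices to prove that
\begin{align}
 D_M(2^u)\le(1-2^{-k})\Lambda(u),\qquad0\le u\le k,\label{eq: termwise}
\end{align}
with strict inequality exactly when $u\ge2$ and $k\ge3$.

\textit{1)} For $u=0$ both sides are $0$, and for $u=1$ both are $2(1-2^{-k})$.

\textit{2)} For $u=2$, we have $(1-a_1)^{-1}=2(1-2^{-k})$ and $(1-a_2)^{-1}=\frac43(1-2^{-k})$. Also $a_3\le a_2$, with equality only for $k=2$. Hence
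\begin{align*}
 D_M(4)\le\frac3{1-a_1}-\frac2{1-a_2}=\frac{10}3(1-2^{-k}),
\end{align*}
with equality exactly when $k=2$. Here $10/3=\Lambda(2)$.

\textit{3)} For $u\ge3$ and $k\ge5$, \eqref{eq: balanced better} and \eqref{eq: D bounds} give $D_M(2^u)<u+1.3328$. On the other hand, $\frac{31}{32}\Lambda(3)>4.336$ and $\frac{31}{32}\Lambda(4)>5.369$. For $u\ge5$ we have $u+1.57<\Lambda(u)<u+2$, so
\begin{align*}
 (1-2^{-k})\Lambda(u)>u+1.57-(u+2)2^{-u}>u+1.35.
\end{align*}

\textit{4)} For $(k,u)=(4,3)$, formula \eqref{eq: DM} gives
\begin{align*}
 D_{16}(8)&=1+\tfrac{49}8-\tfrac{21}4+\tfrac{35}{12}-\tfrac{35}{38}+\tfrac{21}{142}-\tfrac7{714}+\tfrac1{6434}\\
 &<4.01<4.19<\tfrac{15}{16}\Lambda(3).
\end{align*}

\textit{5)} Both sides of \eqref{eq: termwise} increase by exactly $1$ from $u=k-1$ to $u=k$. For the left-hand side, this is because a balanced column halves the full message set. The remaining cases $(k,u)=(3,3)$ and $(4,4)$ thus follow from 2) and 4).

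This proves Corollary~\ref{cor: compare}.

\end{document}
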